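# A Catalyst Framework for Monotone Games: Optimal Finite-Sum Complexity and a Separation from Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-player games whose losses are averages of $n$ terms. The component gradient fields are $\ell$-Lipschitz in mean square. Their average is strongly monotone with modulus $\mu$ in one player's variable and $\nu\le\mu$ in the other's. The game need not be close to zero-sum. We give a Catalyst scheme that reaches relative error $\epsilon$ with
$$\mathcal O\Big(\Big[n+\frac{n^{3/4}\ell}{\sqrt{\mu\nu}}\log\Big(1+\frac{\sqrt{\mu/\nu}}{n^{1/4}}\Big)\Big]\log\frac1\epsilon\Big)$$
queries to the players' own component gradients. For $\ell\ge128\max\{\mu,\sqrt n\,\nu\}$, we prove a matching lower bound in high dimension for all randomized algorithms using this oracle. The bounds agree up to a universal constant, including both logarithms. If $\ell/\mu$ and $\mu/\nu$ are also at least $\sqrt n$, general-sum games are therefore harder than zero-sum games by a factor $\Omega(n^{1/4})$. On bounded domains, and with a larger constant in place of 128, this polynomial separation persists when the oracle returns all derivatives of both component losses.

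## 1 Introduction

We consider the problem of finding a Nash equilibrium of the game
$$\min_{x\in\mathcal X}\ f(x,y)=\frac1n\sum_{i=1}^nf_i(x,y),\qquad \min_{y\in\mathcal Y}\ g(x,y)=\frac1n\sum_{i=1}^ng_i(x,y),\tag{1}$$
where $\mathcal X$ and $\mathcal Y$ are nonempty closed convex subsets of Euclidean spaces. Write $z=(x,y)$, $F_i=(\nabla_xf_i,\nabla_yg_i)$ and $F=\frac1n\sum_iF_i$. One query returns one value $F_i(z)$. We call the game *$(\mu,\nu)$-monotone* if
$$\langle F(z)-F(z'),z-z'\rangle\ge\mu\|x-x'\|^2+\nu\|y-y'\|^2\qquad\forall z,z'\in\mathcal Z:=\mathcal X\times\mathcal Y.\tag{2}$$
For $g=-f$, condition (2) says exactly that $f$ is $\mu$-strongly convex in $x$ and $\nu$-strongly concave in $y$.

Variance-reduced methods for variational inequalities solve (1) with $\mathcal O((n+\sqrt n\,\ell/\nu)\log\frac1\epsilon)$ queries [1]. This bound gains nothing from $\mu\gg\nu$. For zero-sum games, Yang, Zhang, Kiyavash and He [21] showed how to exploit such an imbalance: they run an accelerated proximal point method on the dual function and pass its subproblems to a variance-reduced solver. This approach leads to nearly optimal finite-sum rates [7, 13].

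A general-sum game has no dual function, and eliminating one player does not leave a minimization problem. This raises the question:

*How much of the combined gain from acceleration and variance reduction is due to the zero-sum structure?*

We answer it in terms of the quantity
$$\mathcal K(\mu,\nu)=n+\frac{n^{3/4}\ell}{\sqrt{\mu\nu}}\log\Big(1+\frac{\sqrt{\mu/\nu}}{n^{1/4}}\Big),\tag{3}$$
where $\ell$ is the mean-square Lipschitz constant of the $F_i$. Our contributions are as follows.

(i) **Upper bound.** For $0<\nu\le\mu\le\ell$, a Catalyst scheme with long memory solves (1) with $\mathcal O(\mathcal K\log\frac1\epsilon)$ queries (Theorem 3.2).

(ii) **Lower bound.** If $\ell\ge128\max\{\mu,\sqrt n\,\nu\}$, no randomized algorithm has a better dimension-free bound (Theorem 4.1). Thus imbalance starts to help only when $\mu/\nu$ exceeds $\sqrt n$. From that point on, general-sum games cost a factor $\Omega(\min\{n^{1/4},\sqrt{\ell/\mu}\})$ more than zero-sum games. For $n=1$ they still cost a factor $\Omega(\log(1+\mu/\nu))$ more. Theorem 4.2 extends the polynomial part of the lower bound to oracles returning all derivatives, on bounded domains.

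(iii) **The case $\nu=0$.** If $\mathcal Y$ has diameter $\mathcal D_{\mathcal Y}$, we obtain the general-sum version of the strongly-convex-concave setting of [21]. For $\ell\ge128\mu$ and sufficiently small $\epsilon$, the complexity of making the gap function (12) at most $\epsilon$ is
$$\Theta\Big(\frac{n^{3/4}\ell\mathcal D_{\mathcal Y}}{\sqrt{\mu\epsilon}}\log\frac{\mu\mathcal D_{\mathcal Y}^2}{\sqrt n\,\epsilon}\Big).$$

**Table 1.** Coefficient of $\log(1/\epsilon)$ in the query complexity when $\mu\ge\sqrt n\,\nu$ and $\ell\ge128\mu$.

| Games | Bound | Source |
|---|---|---|
| Zero-sum | $\tilde{\mathcal O}\big(\sqrt n\,\ell/\sqrt{\mu\nu}+n^{3/4}\sqrt{\ell/\nu}\big)$ | [13] |
| General-sum | $\mathcal O(\sqrt n\,\ell/\nu)$ | [1] |
| General-sum | $\Theta\big(n^{3/4}\frac{\ell}{\sqrt{\mu\nu}}\log(1+\frac{\mu}{\sqrt n\nu})\big)$ | Theorems 3.2 and 4.1 |

### 1.1 Related work

**Minimax optimization.** Catalyst was introduced for minimization in [11]. For zero-sum problems with $n=1$, the rate $\ell/\sqrt{\mu\nu}$ was obtained up to logarithms in [12] and without them in [8]. Podlipnova et al. [17] settle the dependence on separate block smoothness constants, using a hard instance with long-range interactions. The finite-sum bound of [13] is nearly matched, for linear-span methods, in [7].

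**Beyond zero-sum games.** The closest work is that of Luo, Stich and Chatterjee [15]. They interpolate between $\ell/\sqrt{\mu\nu}$ and $\ell/\nu$ according to the smoothness of a jointly convex non-zero-sum part. Communication costs for multi-block problems are studied in [14]. Lee, Ryu and Yun [10] accelerate monotone problems given separate oracles for a gradient part and a remainder. We assume no such decomposition.

**Techniques.** Our key inequality is a noncausal multiplier in the spirit of Zames and Falb [22]. Its proof uses the classical representation of the half-Laplacian by harmonic extension. We turn it into an algorithm by a generalization of online-to-batch conversion [6].

Lemma 2.1 assembles known tools: SVRG [16], recursive gradient estimates [18], recursive regularization [2, 9] and relative-error proximal steps [19]. Log-free residual bounds for finite-sum inclusions were obtained in [23]. Our lower bounds use random rotations, as in the Krylov reduction of [5] and the robust chains of [4, 20].

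## 2 A Catalyst Framework for Monotone Games

Throughout, $C$ and the constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are universal. We write $\mathcal P$ for the projection onto $\mathcal Z$ and $N(z)$ for its normal cone. Only queries are counted. The upper bounds use (2) and the following assumption.

**Assumption 1.** For all $z,z'\in\mathcal Z$, $\frac1n\sum_i\|F_i(z)-F_i(z')\|^2\le\ell^2\|z-z'\|^2$. For each $x$, the second block $F_y(x,\cdot)$ of $F=(F_x,F_y)$ is a gradient field.

The components need not be monotone. The block $F_x$ need not be a gradient, so $x$ may collect the strategies of several players. We call $F$ *zero-sum* if $F=(\nabla_xf,-\nabla_yf)$ for some $f$.

**Regularized problems.** Every problem that we solve has the form
$$0\in F(z)+\Sigma z+c+N(z),\qquad\Sigma=\operatorname{diag}(\sigma_xI,\sigma_yI)\succ0,\tag{$\star$}$$
where $F$ is monotone and satisfies Assumption 1, and $c$ is known. Let $z^*$ be its unique solution and $\|z\|_\Sigma^2=\langle z,\Sigma z\rangle$. An element $w$ of the right-hand side is a *residual* at $z$. Strong monotonicity gives $\|z-z^*\|_\Sigma\le\|w\|_{\Sigma^{-1}}$.

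For fixed $n$ and $\ell$, we define two worst-case query budgets, both for an arbitrary starting point $z_0$:

- $\mathsf H(\Sigma)$ is the budget needed to find $z\in\mathcal Z$ with $\mathbb E\|z-z^*\|_\Sigma^2\le\frac14\|z_0-z^*\|_\Sigma^2$.
- $\mathsf R(\Sigma)$ is the budget needed to find $z\in\mathcal Z$ and a residual $w$ with $\mathbb E\|w\|_{\Sigma^{-1}}^2\le\frac14\|z_0-z^*\|_\Sigma^2$.

Running a routine of the second kind $k$ times in succession gives
$$\mathbb E\|w\|^2_{\Sigma^{-1}}\le4^{-k}\|z_0-z^*\|_\Sigma^2,\qquad \mathbb E\|w\|^2_{\Sigma^{-1}}\le(2^k-1)^{-2}\,\mathbb E\|z-z_0\|_\Sigma^2.\tag{4}$$
The second bound follows from the first and $\|z_0-z^*\|_\Sigma\le\|z_0-z\|_\Sigma+\|w\|_{\Sigma^{-1}}$.

**Lemma 2.1.**

1. If $\min\{\sigma_x,\sigma_y\}\ge\ell/\sqrt n$, then $\mathsf R(\Sigma)=\mathcal O(n)$.
2. $\mathsf R(\Sigma)\le3\mathsf H(\Sigma)+\mathsf R(2\Sigma)$.
3. $\mathsf R(\Sigma)=\mathcal O(s\,\mathsf R(s\Sigma))$ for every $s\in\{1,2,4,\dots\}$.

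These statements also hold within the class of zero-sum $F$.

**A substitute for function values.** Let $\mathsf E$ be standard exponential and $\mathsf C$ an independent standard Cauchy variable. For $\theta\in(0,1]$, define
$$\omega=\mathsf E(1+\theta\mathsf C),\qquad p_k=\mathbb E(1-|\omega-k|)_+\quad(k\in\mathbb Z).\tag{5}$$
The $p_k$ are positive and sum to one.

**Lemma 2.2.** Let $F$ be monotone and satisfy Assumption 1, let $0\in\mathcal Z$, and put $H(z)=F(z)-F(0)+(\sigma x,0)$. Suppose that $\sigma\ge2\ell/\theta^2$, or that $F$ is zero-sum and $\sigma\ge0$. Then every sequence $(z_t)_{t\in\mathbb Z}$ in $\mathcal Z$ with finitely many nonzero terms satisfies
$$\sum_{t,k\in\mathbb Z}p_k\big[\langle H_x(z_t),x_t-x_{t+k}\rangle+\langle H_y(z_t),y_t-y_{t-k}\rangle\big]\ge0.\tag{6}$$

In a zero-sum game, inequalities of this type come from telescoping function values. Lemma 2.2 shows that they survive in a general game once $x$ is regularized and the lag $k$ has a small Cauchy tail.

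**Momentum coefficients.** Fix a horizon $T$ and set $\theta=1/(100\log(eT))$. For $t\in\mathbb Z$, let $m_t=(\min\{t,T+1-t\})_+$ and $A_t=m_t^2$. Define the $T\times T$ matrix
$$\Pi=\operatorname{diag}(A_t)-(\lambda_{ts}),\qquad\lambda_{ts}=p_{t-s}\min\{A_t,A_s\}.\tag{7}$$
Its row sums and column sums are, respectively,
$$a_t=\sum_{s\in\mathbb Z}p_{t-s}(A_t-A_s)_+>0,\qquad b_t=\sum_{s\in\mathbb Z}p_{s-t}(A_t-A_s)_+>0.$$

**Lemma 2.3.** We have $p_1\ge1/8$ and $\sum_ta_t\ge T^2/32$. Moreover, $\Pi=UL$ with $U$ unit upper triangular and $L$ lower triangular. The numbers $\pi_t=L_{tt}$ and $\alpha_t=\sum_sL_{ts}$ satisfy
$$A_t/8\le\pi_t\le A_t,\qquad0<\alpha_t\le12m_t.$$

These coefficients depend only on $T$.

> **Algorithm 1: Catalyst for $(\star)$**
>
> **Input:** $z_0\in\mathcal Z$, horizon $T$, parameter $\tau>0$. Set $\beta=1152\tau$ and $q_0=y_0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $\tau_t=\beta\pi_t/\alpha_t^2$, $\ h_t=\sum_{s<t}U_{st}v_s$ and $\ \hat y_t=\big(\alpha_tq_{t-1}-\sum_{s<t}L_{ts}y_s\big)/\pi_t$.
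> 2. Starting from $(x_{t-1},\hat y_t)$, approximately solve
> $$0\in F(z)+\Sigma z+c+N(z)+\big(0,\ h_t+\tau_t(y-\hat y_t)\big).\tag{8}$$
> Obtain a point $z_t$ and a residual $(u_t,r_t)$ of (8).
> 3. Set $v_t=r_t-h_t-\tau_t(y_t-\hat y_t)$ and $q_t=q_{t-1}-\alpha_t(v_t+h_t)/\beta$.
>
> **Output:** $\bar z=\sum_ta_tz_t/\sum_ta_t$.

Lemma 2.3 gives $\tau_t\ge\tau$. By construction, $(u_t,v_t)$ is a residual of $(\star)$ at $z_t$. We require square-integrable iterates and the constant relative accuracy
$$\mathbb E\Big[\frac{\|u_t\|^2}{\sigma_x}+\frac{\|r_t\|^2}{\tau_t}\Big]\le2^{-10}\,\mathbb E\big[\sigma_x\|x_t-x_{t-1}\|^2+\tau_t\|y_t-\hat y_t\|^2\big].\tag{9}$$
Any solver meeting (9) can be used.

## 3 Convergence Analysis

**Theorem 3.1 (Outer loop).** Suppose that $\sigma_x\ge4\ell/\theta^2$ or that $F$ is zero-sum. Under (9), Algorithm 1 satisfies
$$\mathbb E\|\bar z-z^*\|_\Sigma^2\le\frac C{T^2}\big(\sigma_x\|x_0-x^*\|^2+\tau\|y_0-y^*\|^2\big).\tag{10}$$

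With $\tau=\ell/\sqrt n$ and $\sigma_x\ge\tau$, each subproblem falls under Lemma 2.1(1).

**Proposition 3.1 (Cost with the inner loop).** Let $\tau=\ell/\sqrt n$. There is a universal $C_1\ge1$ such that
$$\mathsf R(\Sigma)=\mathcal O\big(n+n\sqrt{\tau/\sigma_y}\big)\qquad\text{whenever }\ \sigma_x\ge C_1\ell\log^2(e+\tau/\sigma_y).$$
For zero-sum $F$, the same bound holds whenever $\sigma_x\ge\tau$.

Lemma 2.1(3) removes the restriction on $\sigma_x$. Write $M=\operatorname{diag}(\mu I,\nu I)$.

**Theorem 3.2 (Total complexity).** Suppose Assumption 1 and (2) hold with $0<\nu\le\mu\le\ell$, and let $z^*$ be the equilibrium. For $\epsilon\in(0,1/2]$, a randomized algorithm using $\mathcal O(\mathcal K(\mu,\nu)\log\frac1\epsilon)$ queries returns $z\in\mathcal Z$ and $w\in F(z)+N(z)$ with
$$\mathbb E\|z-z^*\|_M^2\le\mathbb E\|w\|^2_{M^{-1}}\le\epsilon^2\|z_0-z^*\|_M^2.$$
For zero-sum $F$, one may replace $\mathcal K$ by
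$$\mathcal K_{\rm zs}=n+n^{3/4}\sqrt{\ell/\nu}+\sqrt n\,\ell/\sqrt{\mu\nu}.\tag{11}$$

The rate (11) is that of [13]. We include it to compare the two classes under identical assumptions and the same accuracy criterion.

For $\nu=0$ we measure accuracy by
$$\operatorname{gap}(z)=\sup_{z'\in\mathcal Z}\Big\{\langle F(z),z-z'\rangle-\frac\mu2\|x-x'\|^2\Big\}.\tag{12}$$
By (2), $f(\cdot,y)$ is $\mu$-strongly convex and $g(x,\cdot)$ is convex. Hence (12) bounds the sum of the players' gains from unilateral deviations. In a zero-sum game that sum is the duality gap.

**Corollary 3.1.** Suppose Assumption 1 and (2) hold with $\nu=0<\mu\le\ell$. Let $\mathcal Y$ have diameter at most $\mathcal D_{\mathcal Y}$, and let $z_0\in\mathcal Z$ satisfy $\|x_0-x^*\|\le R$ for an equilibrium $z^*$. For $\epsilon\le\mu\mathcal D_{\mathcal Y}^2$, one can achieve $\mathbb E\operatorname{gap}(z)\le\epsilon$ with
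$$\mathcal O\Big(\mathcal K\big(\mu,\epsilon/\mathcal D_{\mathcal Y}^2\big)+n\log\frac{\mu\mathcal D_{\mathcal Y}^2}\epsilon+\Big(n+\frac{\sqrt n\,\ell}\mu\Big)\log\Big(2+\frac R{\mathcal D_{\mathcal Y}}\Big)\Big)$$
queries.

## 4 Lower Bounds

Algorithms in this section may choose indices, query points and outputs adaptively and at random. There is no linear-span restriction. The starting point is $z_0=0$, and the dimension of the hard game may depend on the query budget.

**Theorem 4.1.** Let $0<\nu\le\mu$ and $\ell\ge128\max\{\mu,\sqrt n\,\nu\}$. For every algorithm making at most $Q$ queries, there is an unconstrained quadratic game (1) satisfying Assumption 1 and (2), with $z^*\ne0$, on which the output obeys
$$\|z-z^*\|_M\ge\tfrac13\exp\big(-512\,Q/\mathcal K(\mu,\nu)\big)\|z^*\|_M\tag{13}$$
with probability at least $0.9$.

Relative error $\epsilon\le1/4$ therefore requires $\Omega(\mathcal K\log\frac1\epsilon)$ queries, matching Theorem 3.2. If also $\mu\ge\sqrt n\,\nu$, then (3) and (11) give
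$$\frac{\mathcal K}{\mathcal K_{\rm zs}}=\Theta\Big(\min\Big\{n^{1/4},\sqrt{\ell/\mu}\Big\}\log\Big(1+\frac\mu{\sqrt n\,\nu}\Big)\Big).$$

**Corollary 4.1.** Let $\ell\ge128\mu$ and $\epsilon\le2^{-14}\mathcal D_{\mathcal Y}^2\min\{\mu,\ell/\sqrt n\}$. In the setting of Corollary 3.1 with $R=\mathcal D_{\mathcal Y}$, achieving $\operatorname{gap}(z)\le\epsilon$ with probability $1/2$ requires $\Omega(\mathcal K(\mu,\epsilon/\mathcal D_{\mathcal Y}^2))$ queries.

In a zero-sum game, a query also reveals the cross-gradients $\nabla_yf_i$ and $\nabla_xg_i$. The next result shows that the polynomial separation remains when these are supplied.

**Theorem 4.2.** Let $0<\nu\le\mu$ and $\ell\ge C\max\{\mu,\sqrt n\,\nu\}$, with $C$ sufficiently large. Suppose a query $(i,z)$ with $z\in\mathcal Z$ returns the values and all derivatives of $f_i$ and $g_i$ at $z$. For every algorithm making at most $Q$ queries and returning a point of $\mathcal Z$, there is a $C^\infty$ game on a product of balls, satisfying Assumption 1 and (2) with $z^*\neq0$, on which
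$$\|z-z^*\|_M\ge\tfrac13e^{-CQ/\mathcal K_0}\|z^*\|_M,\qquad\mathcal K_0=\min\Big\{\frac{\sqrt n\,\ell}\nu,\ \frac{n^{3/4}\ell}{\sqrt{\mu\nu}}\Big\},$$
with probability at least $0.9$.

## 5 Conclusion

We determined the complexity of finite-sum monotone games up to a universal constant, for the own-gradient oracle and $\ell\ge128\max\{\mu,\sqrt n\,\nu\}$. Acceleration is possible without the zero-sum structure, but variance reduction is then polynomially less effective.

The lower bounds concern mean-square Lipschitz components that need not be monotone individually. They do not cover stronger componentwise assumptions, and Theorem 4.2 places no bound of order $\ell$ on the Lipschitz constants of the cross-gradients. Algorithm 1 stores $\mathcal O(T)$ vectors, and we have not optimized its constants or arithmetic cost.

# Appendix

## A Proofs for Section 2

### Proof of Lemma 2.1

*Proof.* Rescale the two blocks so that $\Sigma=I$. Since $\mathcal Z$ is a product, projections remain available. Projecting a starting point or an output does not increase its distance to the solution. Write $\|\cdot\|_{L^2}$ for the root mean square norm.

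We first record a common estimate. Let $\mathcal T$ be maximal monotone and $\lambda$-strongly monotone, with zero $z^*$. Given $z_1$ and a vector $e$, let $z'$ be the zero of $\mathcal T'=\mathcal T+e+\lambda(\cdot-z_1)$.

If $e=0$, monotonicity gives $\langle z_1-z',z'-z^*\rangle\ge0$, so $\|z_1-z'\|\le\|z_1-z^*\|$. Adding $e$ moves $z'$ by at most $\|e\|/(2\lambda)$.

Suppose $r\in\mathcal T'(z)$ and $\|r\|_{L^2}\le\lambda\|z_1-z'\|_{L^2}$. Then $w=r-e-\lambda(z-z_1)\in\mathcal T(z)$. Using $\|z-z'\|\le\|r\|/(2\lambda)$, we get
$$\|w\|_{L^2}\le\tfrac52\lambda\|z_1-z'\|_{L^2}+\|e\|_{L^2}\le\tfrac52\lambda\|z_1-z^*\|_{L^2}+\tfrac94\|e\|_{L^2}.\tag{14}$$

**1.** The rescaled components are $\sqrt n$-Lipschitz in mean square. For $z_0\in\mathcal Z$, $\lambda>0$ and a known vector $g_0$, put
$$G_i(z)=g_0+F_i(z)-F_i(z_0)+\lambda(z-z_0),\qquad G=\tfrac1n\textstyle\sum_iG_i.$$
Let $z^*$ be the zero of $G+N$ and $R=\|z_0-z^*\|$. We claim that $\mathcal O(n/\lambda^2)$ queries suffice to find $z$ and $\xi\in N(z)$ with $\|G(z)+\xi\|_{L^2}\le\lambda R/2$.

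If $\lambda\ge3\sqrt n$, take $z=\mathcal P(z_0-g_0/\lambda)$ and $\xi=-g_0-\lambda(z-z_0)$. This uses no queries. Since $z^*=\mathcal P(z_0-[g_0+F(z^*)-F(z_0)]/\lambda)$, we have $\|z-z^*\|\le R/3$. Hence
$$\|G(z)+\xi\|=\|F(z)-F(z_0)\|\le\tfrac49\lambda R.$$

If $\lambda<3\sqrt n$, iterate $\zeta_{k+1}=\mathcal P(\zeta_k-\eta G_{i_k}(\zeta_k))$ from $\zeta_0=z_0$, with uniform indices and $\eta=\lambda/(1800n)$. The map $G$ is $4\sqrt n$-Lipschitz, and $G_i(\zeta)$ has variance at most $n\|\zeta-z_0\|^2$. So $d_k=\mathbb E\|\zeta_k-z^*\|^2$ satisfies
$$d_{k+1}\le(1-2\eta\lambda+18n\eta^2)d_k+2n\eta^2R^2\le(1-\eta\lambda)d_k+\eta\lambda R^2/900.$$
After $\mathcal O(n/\lambda^2)$ steps we have a point $z_1$ with $\|z_1-z^*\|_{L^2}\le R/10$.

Let $g_1$ be the average of $\lceil400n/\lambda^2\rceil$ independent samples $G_i(z_1)$. Then $e=g_1-G(z_1)$ has $\|e\|_{L^2}\le\lambda R/10$. Apply the claim recursively to $(z_1,g_1,2\lambda)$, whose operator is $G+e+\lambda(\cdot-z_1)$. By (14), the resulting pair satisfies $\|G(z)+\xi\|_{L^2}\le0.475\lambda R$. The costs of the recursion form a geometric series, which proves the claim.

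Use the claim with $\lambda=1$ and $g_0=F(z_0)+z_0+c$. Computing $g_0$ and the final residual takes $2n$ more queries.

**2.** Halve the distance three times to obtain $z_1$. Add the term $z-z_1$ to $(\star)$ and run the routine for $\mathsf R(2\Sigma)$ from $z_1$. Estimate (14), with $\lambda=1$ and $e=0$, gives $\|w\|_{L^2}\le\frac5{16}\|z_0-z^*\|$.

**3.** Let $s\ge2$ and $\lambda=s-1$. Given a center $\zeta$, add $\lambda(z-\zeta)$ to $(\star)$ and run the routine for $\mathsf R(s\Sigma)$ three times from $\zeta$. By (4), we obtain $z$ and a residual $w$ of $(\star)$ with
$$\|w+\lambda(z-\zeta)\|_{L^2}\le\tfrac s7\|z-\zeta\|_{L^2}\le\tfrac\lambda2\|z-\zeta\|_{L^2}.$$
For $\zeta^+=\zeta-w/\lambda$,
$$\|\zeta^+-z^*\|^2=\|\zeta-z^*\|^2-\tfrac2\lambda\langle w,z-z^*\rangle+\|z-\zeta^+\|^2-\|z-\zeta\|^2.$$
Consequently,
$$\mathbb E\|\zeta^+-z^*\|^2\le\|\zeta-z^*\|^2-\mathbb E\Big[\tfrac2\lambda\|z-z^*\|^2+\tfrac34\|z-\zeta\|^2\Big]\le\Big(1-\frac3{8\lambda}\Big)\|\zeta-z^*\|^2.$$
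Thus $\mathsf H(\Sigma)=\mathcal O(s\,\mathsf R(s\Sigma))$. In the same way, $\mathsf H(2^j\Sigma)=\mathcal O(2^{-j}s\,\mathsf R(s\Sigma))$ whenever $2^j<s$. Summing part 2 over these $j$ finishes the proof.

These reductions change only $\Sigma$ and $c$, so they also apply within the zero-sum class. □

### Proof of Lemma 2.2

*Proof.* **Reduction to smooth operators.** Inequality (6) involves only the projection of $F$ onto $\operatorname{span}\mathcal X\times\operatorname{span}\mathcal Y$. We may therefore assume that $\mathcal Z$ has nonempty interior.

Let $V$ have a smooth density with compact support in that interior. The operator $z\mapsto\mathbb EF((1-\varepsilon)z+\varepsilon V)$ is smooth near $\mathcal Z$, monotone and $\ell$-Lipschitz. Its second block is a gradient in $y$, and it is zero-sum if $F$ is. It converges pointwise to $F$ as $\varepsilon\to0$. So it suffices to treat smooth $F$.

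**A bound on the Jacobian.** Write the Jacobian of $F$ as $\begin{pmatrix}J_{11}&J_{12}\\J_{21}&J_{22}\end{pmatrix}$. Its symmetric part $S$ is positive semidefinite, and $J_{22}$ is symmetric. Let $J$ be the Jacobian of $H$ and $E=\operatorname{diag}(-I,I)$. For $\zeta=(\xi,\eta)$ and $\zeta'=(\xi',\eta')$, expansion gives
$$\Omega(\zeta,\zeta'):=\langle J\zeta,E\zeta'\rangle-\langle J\zeta',E\zeta\rangle=\xi^\top(J_{11}-J_{11}^\top)\xi'+2(\xi,0)^\top S\zeta'-2(\xi',0)^\top S\zeta.$$
Cauchy–Schwarz for $S$ yields $2|(\xi,0)^\top S\zeta'|\le\frac\ell\theta\|\xi\|^2+\theta\zeta'^\top S\zeta'$, and similarly for the last term. The first term is at most $\ell(\|\xi\|^2+\|\xi'\|^2)$. If $\sigma\ge2\ell/\theta^2$, it follows that
$$\Omega(\zeta,\zeta')\le\theta\big(\langle J\zeta,\zeta\rangle+\langle J\zeta',\zeta'\rangle\big).\tag{15}$$
In the zero-sum case $EJ$ is symmetric, so $\Omega=0$ and (15) holds for every $\sigma\ge0$.

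**Harmonic extension.** Repeat the sequence with a large integer period $P$, and let $z(t)$ be its term of index $\lfloor t\rfloor$ for $t\in\mathbb R$. Define
$$\tilde x(t)=\mathbb E\,x(t+\omega),\qquad\tilde y(t)=\mathbb E\,y(t-\omega),\qquad Z(t,s)=\mathbb E\,\tilde z(t+s\mathsf C)\quad(s>0).$$
Each block is an average, so $\tilde z$ and $Z$ take values in a compact subset of $\mathcal X\times\mathcal Y$.

At frequency $k$, the Fourier coefficient of $Z(\cdot,s)$ is $e^{-s|k|}$ times that of $\tilde z$. Hence $Z$ is smooth and harmonic for $s>0$, and its derivatives tend to zero uniformly as $s\to\infty$. Moreover,
$$\mathbb Ee^{\mp ik\omega}=(1\pm ik+\theta|k|)^{-1}.$$
Comparing Fourier coefficients shows that, as $s\downarrow0$,
$$Z\to\tilde z,\qquad E\,\partial_tZ-\theta\,\partial_sZ\to z-\tilde z\qquad\text{in }L^2(0,P).\tag{16}$$

Let $\Psi(s)=\int_0^P\langle H(Z),E\,\partial_tZ-\theta\,\partial_sZ\rangle\,dt$. Differentiate, use $\partial_s^2Z=-\partial_t^2Z$, and integrate by parts in $t$:
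$$\Psi'(s)=\int_0^P\Big[\Omega(\partial_sZ,\partial_tZ)-\theta\langle J\partial_sZ,\partial_sZ\rangle-\theta\langle J\partial_tZ,\partial_tZ\rangle\Big]dt.$$
This is nonpositive by (15). Since $\Psi(\infty)=0$, we have $\Psi\ge0$. By monotonicity of $H$ and (16),
$$\int_0^P\langle H(z),z-\tilde z\rangle\,dt\ge\int_0^P\langle H(\tilde z),z-\tilde z\rangle\,dt\ge0.$$
For an integer $t$, the averages of $\tilde x$ and $\tilde y$ over $[t,t+1]$ are $\sum_kp_kx_{t+k}$ and $\sum_kp_ky_{t-k}$. This proves (6) for the periodized sequence, with $t$ ranging over one period. Finally let $P\to\infty$, using $H(0)=0$ and $\sum_kp_k=1$. □

### Proof of Lemma 2.3

*Proof.* **Estimates on the lag.** The event $\{0.6\le\mathsf E\le1.3,\ |\mathsf C|\le10\}$ has probability greater than $1/4$, and on it $|\omega-1|\le1/2$. So $p_1\ge1/8$, and
$$\sum_ta_t\ge p_1\sum_t(A_t-A_{t-1})_+=p_1\max_tA_t\ge T^2/32.$$

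Let $\Xi$ have law $(p_k)$ and put $\Xi_-=\max\{-\Xi,0\}$. A bounded function that is affine between consecutive integers has the same expectation at $\Xi$ and at $\omega$. Since $\mathbb P(\theta\mathsf E|\mathsf C|>u)\le\min\{1,\theta/u\}$,
$$\mathbb E\min\{\theta\mathsf E|\mathsf C|,T\}\le\theta(1+\log(T/\theta))\le1/16.$$
Therefore
$$\mathbb E\min\{\Xi_-,T\}\le1/16,\qquad\mathbb E\min\{|\Xi|,T\}\le2.\tag{17}$$
As $(A_t-A_s)_+\le2m_t\min\{|t-s|,T\}$, we obtain $a_t\le4m_t$.

**Factorization.** Let $\Pi^{(t)}$ be the principal submatrix of $\Pi$ on the indices greater than $t$. It has nonpositive off-diagonal entries and positive row sums, so its inverse exists and is entrywise nonnegative.

Let $V$ be unit upper triangular with $V_{t,>t}=-\Pi_{t,>t}(\Pi^{(t)})^{-1}\ge0$. Then $L=V\Pi$ is lower triangular, and we set $U=V^{-1}$. For $s\le t$ we have $L_{ts}\le\Pi_{ts}$, which gives $\pi_t\le A_t$. Also,
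$$\alpha_t=(Va)_t=a_t+\sum_{s>t}\lambda_{ts}\chi_s,\qquad\chi=(\Pi^{(t)})^{-1}a_{>t}\ge0.\tag{18}$$
Thus $\alpha_t>0$, and
$$\pi_t=\alpha_t-\sum_{s<t}L_{ts}\ge a_t+\sum_{s<t}\lambda_{ts}\ge p_1(A_t-A_{t-1})_++p_1\min\{A_t,A_{t-1}\}\ge A_t/8.$$

**Upper bound on $\alpha_t$.** Fix $t$ and put $\psi_s=\min\{1,128(s-t)_+/m_t\}$ for $s\in\mathbb Z$. We show that $(\Pi^{(t)}\psi)_s\ge a_s$ for $t<s\le T$.

If $\psi_s=1$, this follows from $\psi\le1$. Otherwise $s-t<m_t/128$, so $m_s\ge m_t/2$. In that case (17) gives
$$(\Pi^{(t)}\psi)_s\ge A_s\,\mathbb E[\psi_s-\psi_{s-\Xi}]\ge\frac{128A_s}{m_t}\big(p_1-\mathbb E\min\{\Xi_-,T\}\big)\ge\frac{8m_s^2}{m_t}\ge4m_s\ge a_s.$$
Hence $\chi\le\psi$. By (17) and (18), $\alpha_t\le4m_t+A_t\,\mathbb E\psi_{t-\Xi}\le12m_t$. □

## B Proofs for Section 3

### Proof of Theorem 3.1

*Proof.* The coefficients defining $\hat y_t$ sum to one, so the algorithm commutes with translations. Assume $z^*=0$. For sequences indexed by $1,\dots,T$, write $\langle v,\Pi y\rangle=\sum_{t,s}\Pi_{ts}\langle v_t,y_s\rangle$ and
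$$\mathcal E(x)=\langle x,\Pi x\rangle=\frac12\sum_{t,s}\lambda_{ts}\|x_t-x_s\|^2+\frac12\sum_t(a_t+b_t)\|x_t\|^2.\tag{19}$$

Apply Lemma 2.2 with $\sigma=\sigma_x/2$ to the sequence $z_t\mathbf 1\{A_t>\gamma\}$, and integrate over $\gamma>0$. This gives
$$\langle H_x(z),\Pi^\top x\rangle+\langle H_y(z),\Pi y\rangle\ge0.$$
We have $(u_t,v_t)=H(z_t)+(\frac{\sigma_x}2x_t,\sigma_yy_t)+\xi_t-\xi^*$ for some $\xi_t\in N(z_t)$ and $\xi^*\in N(0)$. The normal vectors contribute nonnegatively. Indeed, their contribution to the second pairing is
$$\sum_ta_t\langle\xi_t^y,y_t\rangle+\sum_{t,s}\lambda_{ts}\langle\xi^y_t,y_t-y_s\rangle-\sum_tb_t\langle\xi^{*y},y_t\rangle\ge0,$$
and the first pairing is treated in the same way. Therefore
$$\tfrac{\sigma_x}2\mathcal E(x)+\sigma_y\mathcal E(y)\le\langle u,\Pi^\top x\rangle+\langle v,\Pi y\rangle.\tag{20}$$

For the first term on the right, $(\Pi^\top x)_t=b_tx_t+\sum_s\lambda_{st}(x_t-x_s)$, with weights summing to $A_t$. Jensen's inequality gives $\sum_t\|(\Pi^\top x)_t\|^2/A_t\le2\mathcal E(x)$. By Young's inequality,
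$$\langle u,\Pi^\top x\rangle\le\frac2{\sigma_x}\sum_tA_t\|u_t\|^2+\frac{\sigma_x}4\mathcal E(x).\tag{21}$$

For the second term, $(U^\top v)_t=v_t+h_t$ and $(Ly)_t=\alpha_tq_{t-1}+\pi_t(y_t-\hat y_t)$. The update of $q_t$ and the identity $\alpha_t^2/\beta=\pi_t/\tau_t$ give
$$\langle(U^\top v)_t,(Ly)_t\rangle=\frac\beta2\big(\|q_{t-1}\|^2-\|q_t\|^2\big)+\frac{\pi_t}2\Big(\frac{\|r_t\|^2}{\tau_t}-\tau_t\|y_t-\hat y_t\|^2\Big).\tag{22}$$
Let $\mathcal S=\sum_tA_t\tau_t\|y_t-\hat y_t\|^2$. Sum (22) over $t$ and combine it with (20), (21) and $A_t/8\le\pi_t\le A_t$:
$$\frac{\sigma_x}4\mathcal E(x)+\sigma_y\mathcal E(y)+\frac{\mathcal S}{16}\le\frac\beta2\|y_0\|^2+2\sum_tA_t\Big(\frac{\|u_t\|^2}{\sigma_x}+\frac{\|r_t\|^2}{\tau_t}\Big).\tag{23}$$

For $t\ge2$ we have $\lambda_{t,t-1}\ge A_t/32$, while $A_1=1$ and $a_1\ge1/8$. So (19) implies
$$\sum_tA_t\|x_t-x_{t-1}\|^2\le64\,\mathcal E(x)+2\|x_0\|^2.$$
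By (9), the last term of (23) has expectation at most $\mathbb E[\frac{\sigma_x}8\mathcal E(x)+2^{-9}\mathcal S]+\sigma_x\|x_0\|^2$. Hence
$$\mathbb E\Big[\frac{\sigma_x}8\mathcal E(x)+\sigma_y\mathcal E(y)\Big]\le\frac\beta2\|y_0\|^2+\sigma_x\|x_0\|^2.$$
By (19), convexity and Lemma 2.3, the bracket is at least $\frac1{16}\sum_ta_t\|z_t\|_\Sigma^2\ge\frac{T^2}{512}\|\bar z\|_\Sigma^2$. □

### Proof of Proposition 3.1

*Proof.* In both cases $\sigma_x\ge\tau$. If $\sigma_y\ge\tau$, use Lemma 2.1(1).

Otherwise run Algorithm 1 with $T=\lceil C\sqrt{\tau/\sigma_y}\rceil$. In the general-sum case, a sufficiently large $C_1$ ensures $\sigma_x\ge4\ell/\theta^2$. By Theorem 3.1, the algorithm halves the distance provided (9) holds.

Problem (8) has the form $(\star)$ with parameters $\sigma_x$ and $\sigma_y+\tau_t\in[\tau_t,2\tau_t]$, both at least $\tau$. Run the routine of Lemma 2.1(1) seven times. Then (4) implies (9), because $4/127^2\le2^{-10}$. The iterates are square-integrable, since only finitely many indices are sampled.

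Thus $\mathsf H(\Sigma)=\mathcal O(n\sqrt{\tau/\sigma_y})$. The hypothesis is preserved when $\Sigma$ is doubled. Apply Lemma 2.1(2) until $\sigma_y\ge\tau$ and sum the geometric series. □

### Proof of Theorem 3.2

*Proof.* The operator $F-M$ is monotone and satisfies Assumption 1 with $2\ell$. It is zero-sum if $F$ is. After doubling $\ell$, the game is therefore an instance of $(\star)$ with $\Sigma=M$. By (4), it suffices to bound $\mathsf R(M)$. Put
$$\kappa=\frac\ell\mu,\qquad\rho=\frac\mu{\sqrt n\,\nu},\qquad\phi(\rho)=\sqrt\rho\,\log(1+\sqrt\rho).\tag{24}$$
Then $\mathcal K=n(1+\kappa\phi(\rho))$, and $\tau=\ell/\sqrt n$ satisfies $\tau/\nu=\kappa\rho$. In each case below, we apply Lemma 2.1(3) with the smallest power of two $s\ge1$ meeting the stated condition.

*Case $\rho\le1$.* Take $s\ge\kappa\rho$. Lemma 2.1(1) applies to $sM$, so $\mathsf R(M)=\mathcal O(n+n\kappa\rho)$. This is $\mathcal O(\mathcal K)$ because $\phi(\rho)\ge\rho\log2$.

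*Case $\rho>1$.* Take $s\ge C_1\kappa\log^2(e+\rho)$. Then $\tau/(s\nu)\le\rho$, so Proposition 3.1 applies to $sM$. We get
$$\mathsf R(M)=\mathcal O\big(ns+n\sqrt{s\kappa\rho}\big)=\mathcal O\big(n\kappa[\log^2(e+\rho)+\sqrt\rho\log(e+\rho)]\big)=\mathcal O(\mathcal K).$$

*Zero-sum case.* Take $s\ge\tau/\mu$. Proposition 3.1 gives $\mathsf R(M)=\mathcal O(ns+n\sqrt{s\tau/\nu})=\mathcal O(\mathcal K_{\rm zs})$. □

### Proof of Corollary 3.1

*Proof.* Write $D=\mathcal D_{\mathcal Y}$, $\nu_k=4^{-k}\mu$ and $M_k=\operatorname{diag}(\mu I,\nu_kI)$. Let $z_k^*$ be the equilibrium of $F+(0,\nu_k(y-y_0))$. By (2),
$$\mu\|x_k^*-x^*\|^2\le\nu_k\langle y_0-y_k^*,y_k^*-y^*\rangle\le\nu_kD^2.\tag{25}$$
At stage $k$ we use Theorem 3.2 to find a point whose residual $w$ for the $k$-th problem satisfies $\mathbb E\|w\|^2_{M_k^{-1}}\le\nu_kD^2$.

At stage 0 the initial distance is at most $\sqrt\mu(R+2D)$. The cost is therefore $\mathcal O((n+\sqrt n\,\ell/\mu)\log(2+R/D))$.

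By (25) and the triangle inequality, the output of stage $k-1$ is within $6\sqrt{\nu_k}D$ of $z_k^*$ in root mean square $M_k$-norm. So stage $k\ge1$ costs $\mathcal O(\mathcal K(\mu,\nu_k))$.

Stop at the first $\nu_k\le\epsilon/(2D^2)$. Writing $w=(u,v)$,
$$\operatorname{gap}(z)\le\frac{\|u\|^2}{2\mu}+D\|v\|+\nu_kD^2\le\frac12\|w\|^2_{M_k^{-1}}+\frac32\nu_kD^2,$$
so $\mathbb E\operatorname{gap}(z)\le\epsilon$. Since $2\phi(\rho)\le\phi(4\rho)\le4\phi(\rho)$, the stage costs sum to the stated bound. □

## C Proofs for Section 4

### Proof of Theorem 4.1

*Proof.* With the notation (24), set
$$s_x=\frac\ell8\min\{1,\rho\},\qquad s_y=\frac\ell{8\sqrt n},\qquad h=\min\{1,\rho^{-1/2}\},\qquad\gamma=\frac\mu{s_x}.$$
Then $\nu=\gamma h^2s_y$. The hypothesis says $\kappa\min\{1,\rho\}\ge128$, so $\gamma\le1/16$.

**One chain.** Work on $\mathbb R^d$, or on square-summable sequences when $d=\infty$. Let $(SY)_k=Y_{k+1}$, with zero boundary values. For an integer $1\le K\le1/h$, put
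$$\Delta=2I-S-S^\top,\qquad B=hI+\sum_{k=1}^K\frac{I-S^k}{4k^2}.$$
Then $\|B\|\le2$, and $B$ is upper triangular. In the variables $X=\sqrt{s_x}\,x$ and $Y=\sqrt{s_y}\,y$, define
$$\begin{aligned}f^\circ&=\tfrac\mu2\|x\|^2+\tfrac12\|X\|^2-\langle X,BY\rangle,\\ g^\circ&=\tfrac\nu2\|y\|^2+\tfrac{h^2}2\|Y\|^2-\langle Y,BX\rangle-Y_1,\qquad g^\Delta=\tfrac12\langle Y,\Delta Y\rangle.\end{aligned}\tag{26}$$
The game with losses $f^\circ$ and $g^\circ+g^\Delta$ satisfies (2) provided that
$$\|\xi\|^2+h^2\|\eta\|^2+\langle\eta,\Delta\eta\rangle-\langle\xi,(B+B^\top)\eta\rangle\ge0\qquad\forall\xi,\eta.\tag{27}$$

To verify (27), extend the vectors by zero to $\mathbb Z$ and take Fourier transforms. At frequency $t\in[-\pi,\pi]$, the symbol of $\Delta$ is $\varsigma^2$, where $\varsigma=2|\sin(t/2)|$. The symbol of $(B+B^\top)/2$ is $h+\psi$, where $\psi=\sum_{k\le K}(1-\cos kt)/(4k^2)$.

From $1-\cos kt\le k^2\varsigma^2/2$ we get $\psi\le\varsigma^2/(8h)$. From $\sum_{k\ge1}(1-\cos kt)/k^2\le\pi|t|/2$ we get $\psi\le5\varsigma/8$. Hence $(h+\psi)^2\le h^2+\varsigma^2$, which proves (27).

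**Decay of the equilibrium.** The equilibrium equations are
$$(1+\gamma)X=BY,\qquad(1+\gamma)h^2Y+\Delta Y-BX=e_1.$$
Let $B(q)=h+\sum_{k\le K}(1-q^k)/(4k^2)$. For $d=\infty$, the equations are solved by $Y_k=q^k$ and $X=B(q)Y/(1+\gamma)$ whenever
$$\frac{B(q)^2}{1+\gamma}=(1+\gamma)h^2-\frac{(1-q)^2}q.$$
The intermediate value theorem gives a root $q\in(0,1)$, and this root satisfies $B(q)-h\le\gamma h$.

For $0\le u\le h$ and $k\le K$ we have $1-(1-u)^k\ge ku/2$. So $B(1-u)-h\ge uH_K/8$, where $H_K=\sum_{k\le K}1/k$. Since $B(\cdot)$ is decreasing and $\gamma<1/8$, we conclude first that $1-q<h$, and then that
$$1-q\le\frac{8\gamma h}{H_K}=\frac{64}{\kappa\min\{\rho,\sqrt\rho\}\,H_K}\le\frac12.\tag{28}$$
Take $K=\lfloor1/h\rfloor$. Then $\phi(\rho)\le2\min\{\rho,\sqrt\rho\}H_K$. Also $\kappa\phi(\rho)\ge1$, so $\mathcal K\le2n\kappa\phi(\rho)$. Using $q\ge e^{-2(1-q)}$,
$$q\ge\max\{1/2,\ e^{-512n/\mathcal K}\}.\tag{29}$$

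The system in dimension $d$ is the compression of a bounded coercive system on square-summable sequences. By Céa's lemma [3], its error is at most a constant, independent of $d$, times the best approximation error. Its solution $z^\circ$ therefore converges to the geometric solution as $d\to\infty$. Fix $d$ so large that
$$\|z^\circ_{>k}\|_M^2\ge\tfrac34q^{2k}\|z^\circ\|_M^2\quad(k\le Q+1),\qquad\mu\|x^\circ\|^2\le2\nu\|y^\circ\|^2.\tag{30}$$
Here $z_{>k}$ keeps the coordinates of both players with index greater than $k$. The second condition can be met because the geometric solution has $\|X\|\le h\|Y\|$.

**The finite sum.** Take $n$ blocks $z^1,\dots,z^n$ and set
$$f_i=\sum_{j=1}^nf^\circ(z^j),\qquad g_i=\sum_{j=1}^ng^\circ(z^j)+n\,g^\Delta(y^i).\tag{31}$$
The average consists of $n$ copies of the chain, so (2) holds. The part of $F_i$ common to all $i$ has Lipschitz constant at most $\ell/8+\mu+2\sqrt{s_xs_y}\le\ell/2$. The remaining part has mean-square Lipschitz constant at most $4\sqrt n\,s_y=\ell/2$. Thus Assumption 1 holds.

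Now replace each player's space in each block by $\mathbb R^{d\times m}$, with $B$ and $\Delta$ acting by left multiplication. Replace $Y_1$ by $\langle e_1\mathbf e^\top,Y\rangle$ for a fixed unit vector $\mathbf e\in\mathbb R^m$. The block equilibrium becomes $(x^\circ\mathbf e^\top,y^\circ\mathbf e^\top)$. Finally, rotate both players' variables in block $j$ by a Haar orthogonal map $O_j$ of $\mathbb R^{d\times m}$, independently over $j$. Assumption 1 and (2) are preserved.

**Arbitrary algorithms.** We generate $O_j$ during the run, keeping a subspace $W_j$ on which it is already defined. Conditionally on the past, $O_j$ is a uniformly random isometry from $W_j^\perp$ to $(O_jW_j)^\perp$. The following operations therefore produce the correct joint law.

- To define $O_j^\top X$ for $X\notin O_jW_j$, draw a fresh standard Gaussian matrix $\Gamma$. Map the normalized component of $X$ orthogonal to $O_jW_j$ to the normalized projection of $\Gamma$ onto $W_j^\perp$. This adds $\Gamma$ to $W_j$.
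- To define $O_jX$, proceed in the opposite direction with separate randomness. This adds $X$ to $W_j$.

Initially add $e_1\mathbf e^\top$ to every $W_j$. At a query to component $i$, use the first operation on both queried matrices in every block. Use the second operation on the images of the resulting matrices under $B$, and in block $i$ also under $\Delta$. This determines the oracle's answer. At the end, use the first operation on the output.

Each block uses at most $2(Q+1)$ matrices $\Gamma$, which we draw in advance. Let $\mathbf e_j$ be the projection of $\mathbf e$ onto the orthogonal complement of all their rows. Then $\mathbb E(1-\|\mathbf e_j\|^2)\le2(Q+1)d/m$. For large $m$, with probability at least $0.9$ we have $\|\mathbf e_j\|^2\ge3/4$ for all $j$.

Consider the subspaces
$$\mathcal W_{j,k}=\{X:X\mathbf e_j\in\operatorname{span}(e_1,\dots,e_k)\},\qquad k\ge1.$$
They contain $e_1\mathbf e^\top$ and all the $\Gamma$ of block $j$. They are invariant under $B$, and $\Delta\mathcal W_{j,k}\subseteq\mathcal W_{j,k+1}$. If component $j$ is queried $k_j$ times, induction gives $W_j\subseteq\mathcal W_{j,k_j+1}$.

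Undo the rotation of the output in block $j$, and multiply its error on the right by $\mathbf e_j/\|\mathbf e_j\|$. This shows that the squared error in that block is at least $\|\mathbf e_j\|^2\|z^\circ_{>k_j+1}\|_M^2$. By (30), Jensen's inequality and $\sum_jk_j\le Q$,
$$\frac{\|z-z^*\|_M^2}{\|z^*\|_M^2}\ge\frac9{16}\cdot\frac1n\sum_jq^{2(k_j+1)}\ge\frac9{64}\,q^{2Q/n}\tag{32}$$
with probability at least $0.9$ over the rotations and the algorithm. Some fixed choice of rotations attains this probability. Now (29) gives (13). □

### Proof of Corollary 4.1

*Proof.* Use the preceding construction with $\nu=128\epsilon/\mathcal D_{\mathcal Y}^2$, which meets its hypotheses. Scale the linear term so that $\|y^*\|=\mathcal D_{\mathcal Y}/2$; this norm does not depend on the rotations. Let $\mathcal Y$ be the ball of that radius about the origin. The point $z^*$ remains an equilibrium, and (30) gives $\|x^*\|\le\mathcal D_{\mathcal Y}$.

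Since $F(z^*)=0$, choosing $z'=z^*$ in (12) gives $\operatorname{gap}(z)\ge\frac12\|z-z^*\|_M^2$. If $Q<\mathcal K(\mu,\nu)\log(4/3)/512$, then (13) yields
$$\operatorname{gap}(z)>\tfrac1{32}\|z^*\|_M^2\ge\nu\mathcal D_{\mathcal Y}^2/128=\epsilon$$
with probability at least $0.9$. Finally, $\mathcal K(\mu,\nu)=\Theta(\mathcal K(\mu,\epsilon/\mathcal D_{\mathcal Y}^2))$. □

### Proof of Theorem 4.2

*Proof.* Start from the chain (26) with $K=1$, and fix $d$ as in (30). By (28), $q\ge\max\{1/2,e^{-128n/\mathcal K_0}\}$. We modify the losses so that small coordinates cannot be detected locally.

Fix a smooth cutoff $\vartheta_0:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. For $\delta>0$, put $\vartheta(s)=\vartheta_0(s/\delta)$ and $\varphi(s)=s(1-\vartheta(s))$. Define $\Upsilon$ by $\Upsilon''(s)=1-\vartheta(s/2)$ and $\Upsilon(0)=\Upsilon'(0)=0$.

Let $X,Y\in\mathbb R^m$, and let $X_k,Y_k$ be their coordinates along an orthonormal frame $o_1,\dots,o_d$. Set $X_0=Y_0=Y_{d+1}=0$. For a constant $\Lambda$, define
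$$\begin{aligned}
f^\circ&=\tfrac\mu2\|x\|^2+\tfrac{1+\Lambda}2\|X\|^2-h\langle X,Y\rangle-\sum_{k=1}^d\Big[\tfrac14\varphi(Y_k)(X_k-X_{k-1})+\Lambda\Upsilon(X_k)\Big],\\
g^\circ&=\tfrac\nu2\|y\|^2+\tfrac{h^2+\Lambda}2\|Y\|^2-h\langle X,Y\rangle-Y_1-\sum_{k=1}^d\Big[\tfrac14\varphi(X_k)(Y_k-Y_{k-1})+\Lambda\Upsilon(Y_k)\Big],\\
g^\Delta&=\tfrac12\sum_{k=0}^d\big(1-\vartheta(Y_k)\vartheta(Y_{k+1})\big)(Y_k-Y_{k+1})^2.
\end{aligned}$$
Form the finite sum (31), with an independent uniformly random frame in each block.

**The assumptions hold.** Consider the quadratic form of the Jacobian in the variables $(X,Y)$, omitting the $\mu$ and $\nu$ terms. On the orthogonal complement of the frame it equals $\|\xi-h\eta\|^2+\Lambda(\|\xi\|^2+\|\eta\|^2)\ge0$.

On the span of the frame, put
$$\mathcal Q=\|\xi-h\eta\|^2+\langle\eta,\Delta\eta\rangle,\qquad\mathcal V=\sum_{k:|X_k|\le2\delta}\xi_k^2+\sum_{k:|Y_k|\le2\delta}\eta_k^2.$$
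Since $\|\Delta\|\le4$ and $h\le1$, the unmodified form (27) equals $\mathcal Q-\frac14\langle\xi,\Delta\eta\rangle\ge\mathcal Q/2$, and $\langle\xi,\Delta\xi\rangle\le5\mathcal Q$. The modifications have the following effects.

- The function $1-\varphi'$ is uniformly bounded and supported in $[-2\delta,2\delta]$. Inserting $\varphi$ thus changes the form by at most $C\sqrt{\mathcal Q\mathcal V}$.
- The Hessian of $\vartheta(s)\vartheta(s')(s-s')^2$ is bounded independently of $\delta$ and supported in $[-2\delta,2\delta]^2$. The cutoff in $g^\Delta$ thus changes the form by at most $C\mathcal V$.
- The terms containing $\Lambda$ add at least $\Lambda\mathcal V$.

For a large universal $\Lambda$ the form is nonnegative, which proves (2). All these Jacobians are bounded by universal constants, so Assumption 1 holds with $C\ell$. Performing the construction with $\ell/C$ in place of $\ell$ restores the stated constant and changes $\mathcal K_0$ by a universal factor.

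On the span of the frame, the operator converges uniformly to that of (26) as $\delta\to0$. Its equilibrium lies in this span and, by strong monotonicity, converges to $z^\circ$. Choose $\mathcal X$ and $\mathcal Y$ to be origin-centered balls containing the equilibria for all small $\delta$, with radii independent of $m$.

**The frames stay hidden.** Suppose component $j$ has been queried $k_j$ times so far. Call the next query, or the output, *good* if in every block $j$ it has $|X_k|,|Y_k|<\delta$ for all $k>k_j+1$.

Near a good query, all summands with $k>k_j+1$ vanish in block $j$. The other summands of $f^\circ$ and $g^\circ$ involve only $o_1,\dots,o_{k_j+1}$. Those of $g^\Delta$, which is present only in the queried block, involve at most one more frame vector.

Run the algorithm against the oracle that always omits the summands with $k>k_j+1$. Given the frame vectors used so far, every unused vector is uniform on the unit sphere of a subspace of dimension at least $m-d$, and is independent of the next query. Queries are bounded independently of $m$. For large $m$, Chebyshev's inequality and a union bound show that all queries and the output are good with probability at least $0.9$. On this event the run coincides with the run against the true oracle.

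The output then has coordinates smaller than $\delta$ beyond index $k_j+1$ in each block. For sufficiently small $\delta$, chosen before $m$, (30) again yields (32). Fixing the frames and using the bound on $q$ completes the proof. □
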